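# ON THE TAIL OF THE KERNEL AND THE ALMOST EVERYWHERE CONVERGENCE OF RECURSIVE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a density $f$ on $R^d$ be estimated by the recursive method of Wolverton, Wagner and Yamato or by that of Deheuvels, with a bounded density $K$ as kernel. We ask whether the estimate can converge almost everywhere for all $f$ when nothing is assumed about the tail of $K$.

The first part shows that no deterministic choice of weights and bandwidths achieves this for all $K$. Under the usual bandwidth conditions, every bounded, radially nonincreasing, nonintegrable function majorizes a smooth kernel for which the estimate of some $f$ diverges almost everywhere. Yet for fixed $K$ (with a logarithmic moment of order greater than one if $d\ge2$), the first method with $h_n=n^{-\alpha}$ succeeds for almost every $\alpha\in(0,1/d)$. The exceptional exponents can include every rational.

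In the second part, the Deheuvels estimate with $h_n=U_nn^{-1/d}$, where the $U_n$ are independent and uniform on $[1,2]$, is shown to be strongly consistent almost everywhere for *every* bounded density $K$ and *every* $f$, in all dimensions.

## 1. *Introduction.*

Consider independent observations $X_1,X_2,\ldots$ from a density $f$ on $R^d$. A *kernel* is a bounded Borel probability density $K$, and we write $K_h(y)=h^{-d}K(y/h)$. Our subject is the Wolverton–Wagner–Yamato estimate [18], [19]

$$f_n(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-X_i) \tag{1}$$

together with the Deheuvels estimate [5]

$$\bar f_n(x)=\Big(\sum_{i=1}^nh_i^d\Big)^{-1}\sum_{i=1}^nK((x-X_i)/h_i). \tag{2}$$

Replacing every $h_i$ in (1) by $h_n$ gives the Parzen–Rosenblatt estimate $g_n$. We call an estimate *universally consistent* if, for every density $f$ and almost every $x$, it tends to $f(x)$ with probability one (w.p.1).

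For compactly supported $K$, Devroye [6] proved that $f_n$ is universally consistent when

$$h_n\to0,\quad\text{and}\quad nh_n^d/\log\log n\to\infty\ \text{ or }\ \sum n^{-2}h_n^{-d}<\infty, \tag{3}$$

and that $\bar f_n$ is universally consistent when

$$h_n\to0,\qquad\sum h_n^d=\infty . \tag{4}$$

For other kernels, his Condition A restricts the unknown density. Either $f$ is bounded, or $f$ is continuous at $x$ and $K$ obeys Parzen's condition [15]

$$\|u\|^dK(u)\to0\quad\text{as }\|u\|\to\infty . \tag{5}$$

Compact support can be relaxed to the existence of an integrable radial majorant,

$$\int\sup_{\|v\|\ge\|u\|}K(v)\,du<\infty ; \tag{6}$$

see Devroye and Wagner [8] for $g_n$, and Devroye and Györfi [7, Chapter 7] for (1) and (2). This has remained the standard hypothesis.

Does a *recursive* estimate need such a hypothesis? Its mean averages $K_h*f$ over many values of $h$. This averaging smooths $K$ along rays, so the recursion might itself supply the missing regularity.

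The literature on approximate identities does not seem to decide the matter. Cerdà and Sueiro [2] show that (6) is necessary for the whole family $K_h*f$ to converge at every Lebesgue point. That leaves open both almost everywhere convergence and averages along a sequence, and Zó [20] does obtain almost everywhere convergence from a smoothness condition instead. Kostyukovsky and Olevskii [11] extract from an absolutely continuous approximate identity a subsequence that converges almost everywhere, but the subsequence depends on the kernel. The divergence results in [1], [9] and [14] concern convolution with discrete or singular measures.

Section 2 shows that (6) is the best envelope condition for every admissible deterministic choice of weights and bandwidths. It also shows that recursion does remove (6) for almost every power of $n$, given a logarithmic moment when $d\ge2$. Section 3 removes every condition on the tail by perturbing the bandwidths of (2) at random.

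Throughout, $M=\sup K$, $|E|$ is Lebesgue measure, $f^*$ is the Hardy–Littlewood maximal function, and $K^R=KI_{\{\|u\|>R\}}$ for integers $R\ge4$. The letters $c,C$ denote positive constants. In integrals over $y$ we put $\theta=y/\|y\|$. For $d=1$ the unit sphere carries counting measure.

## 2. *Main Results.*

All three estimates have the form

$$\hat f_n(x)=\sum_{i=1}^nw_{ni}K_{h_{ni}}(x-X_i),\qquad w_{ni}\ge0,\quad\sum_iw_{ni}=1 . \tag{7}$$

Put $A_nk=\sum_iw_{ni}k_{h_{ni}}$, so that $E\hat f_n=(A_nK)*f$. The deterministic array $(w_{ni},h_{ni})$ is a *design*. It is *admissible* if

$$\sum_iw_{ni}\,I\{h_{ni}>\varepsilon\ \text{ or }\ w_{ni}>h_{ni}^d\}\to0\quad\text{for all }\varepsilon>0 . \tag{8}$$

This holds for $\bar f_n$ under (4), and for $g_n$ if $h_n\to0$ and $nh_n^d\to\infty$. It holds for $f_n$ if $h_n\to0$ and $n^{-2}\sum_{i\le n}h_i^{-d}\to0$, in particular under (3).

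We say that $\hat f_n$ *blows up* at $x$ if $\hat f_n(x)\to\infty$ in probability along a subsequence, which may depend on $x$. This excludes even weak consistency at $x$.

THEOREM 1. *Fix an admissible design. Let $\Phi\ge0$ be bounded and nonincreasing on $[0,\infty)$, with $\int\Phi(\|u\|)\,du=\infty$. Then there are an even $C^\infty$ kernel with $K(u)\le\Phi(\|u\|)$ and a density $f$ such that $\hat f_n$ blows up at almost every $x\in R^d$.*

The choice $\Phi(r)=(1+r)^{-d}/\log(2+r)$ shows that (5), which suffices at continuity points, does not suffice almost everywhere for any admissible design.

The proof uses the Bohr compactification $\mathbb B$ of the real line, with Haar probability $P$. Its characters $e_\nu$, $\nu\in R$, extend the functions $e^{i\nu t}$. A *polynomial* is a finite sum $p=\sum\hat p(\nu)e_\nu$, and its mean is $\hat p(0)$. For $h>0$, the relation $e_\nu(t/h)=e_{\nu/h}(t)$ defines a measure preserving automorphism $t\mapsto t/h$. Put

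$$(p\star_hq)(t)=\int p((t-s)/h)\,q(s)\,dP(s)=\sum_\nu\hat p(\nu)\hat q(\nu/h)e_{\nu/h}(t). \tag{9}$$

If $p,q\ge0$ have mean one, then $p\star_hq$ has mean one and lies between $0$ and $\max p$. It is identically $1$ for all small $h$, because only the term $\nu=0$ then survives.

*Proof of Theorem 1.* The kernel and the density are built from products of polynomials. Each pair of factors has an effect on one block of bandwidths only, and the effects on different blocks are independent.

Let $\mu_n$ put mass $w_{ni}$ at $h_{ni}$ for each $i$ with $w_{ni}\le h_{ni}^d$. By (8), $\mu_n((0,\varepsilon])\to1$ for all $\varepsilon>0$. Fix $j\ge1$, and let $Q=[-j,j]^d$ and $\eta=2^{-j}$. We shall find $k\in C_c^\infty$, vanishing on $\|u\|\le j$, and a bounded $\varphi\ge0$ such that

$$0\le k(u)\le\tfrac12\Phi(\|u\|),\qquad\tfrac12\le\int k\le2,\qquad\int\varphi\le2|Q|, \tag{10}$$

$$\sup_n\int k_h*\varphi(x)\,d\mu_n(h)\ge8^j\quad\text{on }Q,\text{ outside a set of measure at most }3\eta|Q| . \tag{11}$$

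Let $m=10\cdot8^j$, choose $L$ with $(1-1/(4m))^L\le\eta$, and put $H=(2m)^L$. Since $\Phi$ is bounded, monotone and not integrable, there is a smooth density $\psi$, supported in some annulus $j<\|u\|<\rho$, with $2H\psi(u)\le\Phi(\|u\|)$.

Starting from $\ell_1=1$, make the following choices for $b=1,\ldots,L$ in turn.

(a) Take $\varepsilon_b$ so small that $\rho\varepsilon_b\le\eta\ell_b/(2dL)$, and that $p_a\star_hq_a\equiv1$ for all $a<b$ and $h\le\varepsilon_b$.

(b) Take $n_b$ with $\mu_{n_b}((0,\varepsilon_b])\ge1/2$. Let $S_b$ be the set of atoms of $\mu_{n_b}$ in $(0,\varepsilon_b]$.

(c) Apply Lemma 2 (see Appendix) to $S_b$, with $\tau=0$ and error probability $1/(12m)$. This gives polynomials $p_b,q_b\ge0$ of mean one with $p_b\le2m$. It also gives a set $D_b$ with $P(D_b)\ge1/(4m)$, on which $p_b\star_hq_b\ge m/2$ for all $h\in S_b$.

(d) Take an integer power of two, $\ell_{b+1}<\ell_b$, such that $4H^2\|\psi_h\|_\infty\ell_{b+1}^d\le\eta/(L\,\#S_b)$ for all $h\in S_b$.

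Call the dyadic cubes of side $\ell_b$ in $Q$ the *$b$-cells*. Let $\sigma_b:Q\to\mathbb B$ be constant on each $b$-cell. Choose its values at random with law $P$, independently for all $b$ and all cells.

Define $k$ and $\varphi$ as in Lemma 3, with $S=\bigcup S_b$. Then $k\le H\psi$. Fix $\Lambda$ so large that (10) holds and the error term in (18) is less than $1$ in absolute value, whatever the values of the $\sigma_b$.

Discard the points of $Q$ that lie within $\rho\varepsilon_b$ of the boundary of a $b$-cell for some $b$. By (a), their measure is at most $\eta|Q|$. Fix any other $x\in Q$, and put $t_a=\Lambda\lambda_ax_1$.

If $h\in S_b$, then $\psi_h(x-\cdot)$ is supported in the $b$-cell containing $x$, and the factors with $a<b$ in (18) equal $1$. The integral in (18) is therefore

$$(p_b\star_hq_b)(t_b+\sigma_b(x))\,V_{b,h},\qquad V_{b,h}=\int\psi_h(x-y)\prod_{a>b}(p_a\star_hq_a)(t_a+\sigma_a(y))\,dy .$$

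For each $y$, the product in $V_{b,h}$ has expectation one and lies in $[0,H]$. Its values in different $(b+1)$-cells are independent, since the partitions are nested. Hence

$$EV_{b,h}=1,\qquad\operatorname{Var}V_{b,h}\le H^2\|\psi_h\|_\infty\ell_{b+1}^d .$$

By (d) and Chebyshev's inequality, with probability at least $1-\eta$ we have $V_{b,h}\ge1/2$ for all $b$ and all $h\in S_b$. The $L$ events $\{t_b+\sigma_b(x)\in D_b\}$ are independent, so one of them occurs with probability at least $1-\eta$.

With probability at least $1-2\eta$, there is thus a $b$ for which

$$k_h*\varphi(x)\ge m/4-1\ge m/5\quad\text{for all }h\in S_b .$$

By (b), the supremum in (11) is then at least $m/10=8^j$. Fubini's theorem gives values of the $\sigma_b$ for which (11) holds.

Denote these functions by $k^{(j)}$ and $\varphi^{(j)}$, and set

$$K(u)=c_1\sum_j2^{-j}\big(k^{(j)}(u)+k^{(j)}(-u)\big),\qquad f=c_2\sum_j2^{-j}\varphi^{(j)},$$

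where $c_1,c_2$ are normalizing constants. By (10), $c_1\le1$ and $K(u)\le\Phi(\|u\|)$. The first series is locally finite, so $K$ is smooth. The exceptional sets in (11) have summable measures. Hence, for almost every $x$ and all large $j$,

$$\sup_n\int K_h*f(x)\,d\mu_n(h)\ge c_1c_22^j .$$

Lemma 1(i) completes the proof. ∎

*Remark 1.* (Designs that are not admissible.) These fail for elementary reasons. Let $K$ be uniform on a unit cube, and let $f$ be uniform, of height $s$, on some cube. Weak consistency at a point of the latter cube requires $E\min(\hat f_n(x),s)\to s$.

If the indices with $h_{ni}>\varepsilon$ carry weight at least $\delta>0$ infinitely often, then $E\hat f_n(x)\le(1-\delta)s+\varepsilon^{-d}$ for those $n$, and consistency fails for large $s$. If the indices with $w_{ni}>h_{ni}^d$ do so, their terms all vanish with probability at least $1-s$. Then $E\min(\hat f_n(x),s)\le(1-\delta)s+s^2$, and consistency fails for small $s$. Thus no design whatever is universally consistent for all kernels.

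The picture changes if the kernel is fixed first. For a function $v$ on the unit sphere, put $[v]=1+\int|v|\log(2+|v|)$ and

$$\mathcal M_vf(x)=\sup_{r>0}r^{-d}\int_{\|y\|<r}|v(\theta)|f(x-y)\,dy .$$

We use the inequality of Christ and Rubio de Francia [4]: for $d\ge2$, every density $f$ and every $t>0$,

$$|\{\mathcal M_vf>t\}|\le C_d[v]/t . \tag{12}$$

We also need the following identity, obtained by substituting $r=\|y\|/h$:

$$\int_a^bk_h(y)\,\frac{dh}h=\|y\|^{-d}\int_{\|y\|/b}^{\|y\|/a}k(r\theta)r^{d-1}\,dr . \tag{13}$$

THEOREM 2. *Let $K$ be a kernel. If $d\ge2$, assume that $\int K(u)\log^{1+\delta}(2+\|u\|)\,du<\infty$ for some $\delta>0$. Then, for almost every $\alpha\in(0,1/d)$, the estimate $f_n$ with $h_n=n^{-\alpha}$ is universally consistent. The exceptional set of exponents does not depend on $f$.*

*Proof of Theorem 2.* We apply Lemma 1(ii) with $a_i=1$ and $\gamma=1-\alpha d$. For $k=K^R$ and $N=1,2,4,\ldots$, let

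$$B_N=N^{-1}\sum_{N\le n<2N}k_{n^{-\alpha}},\qquad\tilde B_N=N^{-1}\int_N^{2N}k_{t^{-\alpha}}\,dt . \tag{14}$$

By Lemma 5, almost every $\alpha$ has the property that $\sum_N|B_N-\tilde B_N|$ is integrable over the unit ball for every $R$. Fix such an $\alpha$, and let $f$ be any density.

The part of $(B_N-\tilde B_N)*f$ coming from $\|y\|\le1$ tends to $0$ almost everywhere, since its $L_1$ norms are summable. So does the part of $B_N*f$ coming from $\|y\|>1$, by Lemma 4 with $b_i=1/i$. As $A_nk\le\sum_{N\le n}(N/n)B_N$, we obtain

$$\limsup_n\,(A_nk)*f\le2\limsup_NB_N*f\le2\sup_N\tilde B_N*f\quad\text{a.e.}$$

With $s=N^{-\alpha}$, we have $\tilde B_N\le(2/\alpha)\int_{s/2}^sk_h\,dh/h$. Apply (13) on each annulus $2^ls\le\|y\|<2^{l+1}s$. This gives

$$\sup_N\tilde B_N*f\le\frac{2^{d+1}}\alpha\sum_{l:\,2^{l+2}>R}\mathcal M_{v_l}f,\qquad v_l(\theta)=\int_{2^l}^{2^{l+2}}K(r\theta)r^{d-1}\,dr .$$

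Condition (17) of Lemma 1 will follow once $\sum_{l\ge1}\mathcal M_{v_l}f<\infty$ almost everywhere. For $d=1$ this is clear, because $\mathcal M_{v_l}f\le C\|v_l\|_1f^*$ and $\sum\|v_l\|_1\le2$.

For $d\ge2$, put $\beta_l=\|v_l\|_1+2^{-l}$. The function $v_l/\beta_l$ has integral at most one and is bounded by $C2^{(d+1)l}$, so $[v_l/\beta_l]\le Cl$. By (12), $|\{\mathcal M_{v_l}f>t\}|\le Cl\beta_l/t$. In particular each $\mathcal M_{v_l}f$ is finite almost everywhere. On any unit cube,

$$\int\min(1,\mathcal M_{v_l}f)\,dx\le\int_0^1\min(1,Cl\beta_l/t)\,dt\le l^{-2}+2Cl\beta_l\log l .$$

The moment condition makes this summable in $l$, which proves the claim. ∎

*Remark 2.* (The role of recursion.) Theorem 2 is false for $g_n$, as an elementary example shows. Let $K\ge2^{-j}$ on the shells $8^j\le\|u\|\le(1+\delta_j)8^j$, where the $\delta_j\in(0,1)$ may tend to $0$ as fast as we like. Take $s_j$ much smaller than $\delta_j$. Let $f$ have mass at least $c2^{-j}s_j^d$ within distance $\delta_js_j/8$ of each point of $s_jZ^d\cap[0,1]^d$.

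Every $x\in[0,1]^d$ is at a distance $r\in[s_j,Cs_j]$ from such a point. The $j$-th shell, scaled by $h$ and centered at $x$, covers the mass there whenever

$$(1+\delta_j/8)/(1+\delta_j)\le8^jh/r\le1-\delta_j/8 .$$

Some $h_n=n^{-\alpha}$ satisfies this, because $h_n/h_{n+1}\le1+h_n$. Then $Eg_n(x)\ge c4^{-j}8^{jd}$. By Lemma 1(i), $g_n$ blows up throughout the cube for *every* $\alpha\in(0,1/d)$.

The exceptional set in Theorem 2 cannot be removed by any moment condition. It may contain the customary exponent $1/(d+4)$.

THEOREM 3. *Let $\Psi$ be positive and nonincreasing on $[1,\infty)$. There are an even $C^\infty$ kernel with $\int_{\|u\|>r}K\le\Psi(r)$ for all $r\ge1$, a density $f$, and a dense $G_\delta$ subset of $(0,1/d)$ containing every rational in that interval, with the following property. For each $\alpha$ in this subset, $f_n$ with $h_n=n^{-\alpha}$ blows up at almost every $x$.*

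*Proof of Theorem 3.* Let $\alpha_1,\alpha_2,\ldots$ list each rational in $(0,1/d)$ infinitely often. Fix $j$, and put $\alpha=\alpha_j$ and $Q=[-j-1,j+1]^d$. Take a smooth $\psi$ with $0\le\psi\le1$ and $\int\psi\ge12\cdot8^j$, supported in some annulus $j<\|u\|<\rho_j$. Take an integer $m\ge2$ with

$$m^{-1}\int\psi\le\tfrac14\min(1,\Psi(\rho_j)),$$

and put $\tau=1/(4m)$.

Let $S_l=\{n^{-\alpha}:2^{l-1}<n\le2^l\}$. For $h\in S_l$, the number $-\tau\log h$ lies in the interval $[(l-1)\tau\alpha\log2,\ l\tau\alpha\log2]$, whose length is less than $\tau$. Choose a finite range of $l$ for which these intervals cover $R/Z$ and all the $h$ involved satisfy $\rho_jh\le1$.

Apply Lemma 2 to the union of these $S_l$, with $\eta=2^{-j}$. For $t\in G$, the phase $\Theta(t)$ lies in one of the intervals modulo one. For the corresponding $l$ we have $(p\star_hq)(t)\ge m/2$ for all $h\in S_l$.

Now use Lemma 3 with $L=1$, $\Lambda$ large, and $\sigma_1$ a random constant with law $P$. Put $k^{(j)}=k/(2m)$ and $\varphi^{(j)}=\varphi$. Then $k^{(j)}\le1$, $\int k^{(j)}\le m^{-1}\int\psi$ and $\int\varphi^{(j)}\le2|Q|$. For each $x\in[-j,j]^d$, with probability at least $1-2^{-j}$, there is an $l$ with

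$$k^{(j)}_h*\varphi^{(j)}(x)\ge\tfrac15\int\psi\quad\text{for all }h\in S_l .$$

For $n=2^l$ this gives $(A_nk^{(j)})*\varphi^{(j)}(x)\ge1.2\cdot8^j$. Fix $\sigma_1$ so that the proportion of $[-j,j]^d$ where no such $l$ exists is at most $2^{-j}$.

Only finitely many $n$ are involved, $\varphi^{(j)}$ is bounded, and dilation is continuous in $L_1$. Hence the lower bound $8^j$ holds at the same points $x$ for all $\alpha$ in an open interval $O_j\subset(0,1/d)$ containing $\alpha_j$.

The series $\sum2^{-j}(k^{(j)}(u)+k^{(j)}(-u))$ is bounded and smooth, and its integral is at most $1/2$. Complete it to a kernel $K$ by adding a smooth even nonnegative function supported in the unit ball. For $r\ge1$,

$$\int_{\|u\|>r}K\le\sum_{j:\,\rho_j>r}2^{-j}\Psi(\rho_j)\le\Psi(r).$$

Let $f=c\sum2^{-j}\varphi^{(j)}$. As in Theorem 1, $f_n$ blows up almost everywhere whenever $\alpha\in\bigcap_J\bigcup_{j\ge J}O_j$. ∎

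With $\Psi(r)=e^{-r}$, Theorems 2 and 3 apply to the same kernel. Its good exponents then form a set of full measure and of first category.

## 3. *The Deheuvels Estimate with Random Bandwidths.*

Condition (4) permits bandwidths of order $n^{-1/d}$, which (3) excludes. At this rate, (2) gives comparable weight to every dyadic range of bandwidths used so far. That much averaging, together with a random perturbation, suffices for every kernel.

THEOREM 4. *Let $U_1,U_2,\ldots$ be independent of each other and of the data, with a common bounded density on $[1,2]$. Let $h_n=U_nn^{-1/d}$, and let $K$ be any kernel on $R^d$. Then, for almost every realization of $\{U_n\}$, the estimate $\bar f_n$ is universally consistent.*

Every realization satisfies (4). By Theorem 1, the exceptional null set must therefore depend on $K$.

For $v$ with integral zero on the unit sphere, put

$$\mathcal H_vf(x)=\sup_{r>0}\Big|\int_{\|y\|>r}v(\theta)\|y\|^{-d}f(x-y)\,dy\Big| .$$

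We use the bound, valid for every density $f$ and every $t>0$,

$$|\{\mathcal H_vf>t\}|\le C_d[v]/t . \tag{15}$$

For $d=1$ this is the classical inequality for the maximal Hilbert transform. For $d\ge2$ it is Lai's maximal form [12, Theorem 1.1] of a theorem of Seeger [16]. The constant given in [12] is at most a multiple of $[v]$.

*Proof of Theorem 4.* We apply Lemma 1(ii) with $a_i=h_i^d$ and $\gamma=1$. Let $k=K^R$, and for $T=1,2,4,\ldots$ put

$$J_T(y)=\sum_{i\le e^T}k(y/h_i).$$

Since $\sum_{i\le n}h_i^d\ge\log n$, we have $A_nk\le2J_T/T$ for $e^{T/2}<n\le e^T$. As $\int K^R\to0$, it suffices to show that for almost every $\{U_n\}$ and every $f$,

$$\limsup_TT^{-1}J_T*f(x)\le C_0f(x)\int k\quad\text{a.e.}, \tag{16}$$

with $C_0$ independent of $R$.

At most $(2/s)^d$ of the $h_i$ are as large as $s$. Hence Lemma 4 applies with $b_i=h_i^d$, and the region $\|y\|>1$ contributes nothing to (16).

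Next, $\operatorname{Var}J_T(y)\le M\,EJ_T(y)$ and $\int EJ_T\le2^d(1+T)$, the expectations being taken over $\{U_n\}$. The Cauchy–Schwarz inequality gives

$$E\int_{\|y\|\le1}|J_T-EJ_T|\,dy\le C\sqrt T .$$

So $\sum_TT^{-1}|J_T-EJ_T|$ is integrable over the unit ball for almost every $\{U_n\}$, simultaneously for all $R$. For such a realization and any $f$, we may replace $J_T$ by $EJ_T$ on the unit ball.

The density of $h_i$ at $h$ is at most $(C/h)I\{i^{-1/d}\le h\le2i^{-1/d}\}$. For given $h$, at most $(2/h)^d$ of these indicators are nonzero. By (13),

$$EJ_T(y)\le C_0\int_{e^{-T}}^2k_h(y)\,\frac{dh}h\le C_0\min\big(\|y\|^{-d}\Omega(\theta),\,Me^{dT}\big),$$

where $\Omega(\theta)=\int_0^\infty k(r\theta)r^{d-1}dr$, so that $\int\Omega=\int k$.

The ball $\|y\|\le e^{-T}$ therefore contributes at most $Cf^*(x)/T$, which tends to $0$ almost everywhere. On $e^{-T}<\|y\|\le1$ we have

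$$EJ_T(y)\le C_0\|y\|^{-d}\Omega_T(\theta),\qquad\Omega_T=\min(\Omega,Me^{dT}).$$

Write $\Omega_T=\bar\Omega_T+v_T$, where $\bar\Omega_T$ is the average of $\Omega_T$ over the sphere. If $\omega_d$ is the measure of the sphere, then $\bar\Omega_T\le\omega_d^{-1}\int k$. At a Lebesgue point,

$$T^{-1}\int_{e^{-T}<\|y\|\le1}\|y\|^{-d}f(x-y)\,dy\to\omega_df(x).$$

So the constant part contributes at most the right side of (16). The part $v_T$ contributes at most $2C_0T^{-1}\mathcal H_{v_T}f(x)$. By (15) and the Borel–Cantelli lemma, this tends to $0$ almost everywhere provided that $\sum_T[v_T]/T<\infty$.

Now $[v_T]\le C[\Omega_T]$, and at each point of the sphere

$$\sum_TT^{-1}\Omega_T\log(2+\Omega_T)\le C\,\Omega .$$

Indeed, each term with $Me^{dT}\le\Omega$ is at most $CMe^{dT}$, and these bounds add up to at most $C\Omega$. If $T_0$ is the first $T$ with $Me^{dT}>\Omega$, then $\log(2+\Omega)\le CT_0$, while $\sum_{T\ge T_0}1/T=2/T_0$. Since $\Omega$ is integrable, (16) follows. ∎

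The rate $n^{-1/d}$ is statistically costly, because the normalizing sum in (2) grows only like $\log n$. For $d\ge2$, however, no smaller exponent will do. We deduce this from a theorem in a recent preprint of Chen, Ji and Wang [3, Theorem 1.2], which is used nowhere else in this paper. It states that for each $d\ge2$ there are an integrable $\Omega\ge0$ on the sphere and a density $f$ such that

$$\limsup_{r\to0}\,r^{-d}\int_{\|y\|<r}\Omega(\theta)f(x-y)\,dy=\infty\quad\text{for almost every }x\in[0,1]^d .$$

THEOREM 5. *Let $d\ge2$. There are a kernel $K$ and a density $f$ such that $f_n$ and $\bar f_n$ blow up almost everywhere on $[0,1]^d$ whenever $0<\alpha<1/d$ and $n^\alpha h_n$ is bounded away from $0$ and $\infty$.*

*Proof of Theorem 5.* Take $\Omega$ and $f$ as above. By monotone convergence there are $N_j\ge1$ such that $\Omega_j=\min(\Omega,N_j)$ satisfies

$$\sup_{r<1/j}r^{-d}\int_{\|y\|<r}\Omega_j(\theta)f(x-y)\,dy>4^j$$

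on the cube, outside a set of measure $2^{-j}$. Put

$$K(r\theta)=c\sum_j2^{-j}N_j^{-1}\Omega_j(\theta)\,I\{r^d<N_j\}.$$

This function is bounded and integrable, and it is a kernel for suitable $c$. Taking $h=rN_j^{-1/d}$ shows that $\limsup_{h\to0}K_h*f=\infty$ almost everywhere on the cube.

Since $K$ is nonincreasing along rays, $K_{h'}\ge C^{-d}K_h$ for $h\le h'\le Ch$. For each small $h$ there is a large $n$ with $h\le h_i\le Ch$ for all $n/2<i\le n$. In both (1) and (2), these indices satisfy $w_{ni}\le h_i^d$, and their total weight is bounded below. Lemma 1(i) applies. ∎

In particular, the moment condition in Theorem 2 cannot simply be omitted when $d\ge2$. We have not determined the weakest such condition.

## APPENDIX

LEMMA 1. *(i) Let $\mu_n$ be defined from the design as in the proof of Theorem 1. If $\sup_n\int K_h*f(x)\,d\mu_n(h)=\infty$, then $\hat f_n$ blows up at $x$.*

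*(ii) Let $h_{ni}=h_i\to0$ and $w_{ni}=a_i/W_n$, where $a_i>0$ and $W_n=\sum_{i\le n}a_i\to\infty$. Suppose that $a_ih_i^{-d}\le CW_i^{1-\gamma}$ for some $\gamma>0$. If $x$ is a Lebesgue point of $f$ and*

$$\lim_{R\to\infty}\limsup_n\,(A_nK^R)*f(x)=0, \tag{17}$$

*then $\hat f_n(x)\to f(x)$ w.p.1.*

*Proof.* (i) Let $Z_n\le\hat f_n(x)$ be the sum of the terms in (7) with $w_{ni}\le h_{ni}^d$. They are independent and lie in $[0,M]$, so $\operatorname{Var}Z_n\le M\,EZ_n$. Along a subsequence with $EZ_n\to\infty$, we have $Z_n/EZ_n\to1$ in probability.

(ii) The function $K-K^R$ is bounded and compactly supported. Hence $(K-K^R)_h*f(x)\to f(x)\int(K-K^R)$ as $h\to0$. Toeplitz's lemma and (17) give $E\hat f_n(x)\to f(x)$.

With $Y_i=a_iK_{h_i}(x-X_i)$, it follows that $\sum_{i\le n}EY_i=O(W_n)$. Moreover $\operatorname{Var}Y_i\le CMW_i^{1-\gamma}EY_i$. The indices with $2^l\le W_i<2^{l+1}$ thus contribute $O(2^{-\gamma l})$ to $\sum W_i^{-2}\operatorname{Var}Y_i$. As in [6], Kolmogorov's criterion finishes the proof. ∎

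The next lemma is a form of Rokhlin's lemma for dilations. Almost invariant sets of multipliers appear in Marstrand's disproof of Khinchin's conjecture [13], and the Gaussian device is in the spirit of Bourgain [1].

Let $\langle\cdot\rangle$ denote distance to the nearest integer. A *Bochner–Fejér kernel* is a nonnegative polynomial of mean one whose coefficients can be made arbitrarily close to $1$ on any prescribed finite set of frequencies [10, Chapter VI].

LEMMA 2. *Let $S\subset(0,\infty)$ be finite and nonempty, $\tau$ real, $m\ge2$ an integer, and $\eta>0$. There are polynomials $p,q\ge0$ of mean one with $p\le2m$, a measurable $\Theta:\mathbb B\to R/Z$ with $P\{\langle\Theta\rangle\le1/(4m)\}\ge1/(3m)$, and a set $G$ with $P(G)\ge1-\eta$, such that*

$$(p\star_hq)(t)\ge m/2\quad\text{whenever }t\in G,\ h\in S,\ \langle\Theta(t)+\tau\log h\rangle\le1/(4m).$$

*Proof.* The multiplicative group generated by $S$ is isomorphic to some $Z^r$. Given $\delta>0$, a large box $\Gamma$ in this group satisfies $\#(\Gamma\triangle h^{-1}\Gamma)\le\delta\,\#\Gamma$ for all $h\in S$. Let $\xi_1,\xi_2,\ldots$ be positive and linearly independent over the countable field generated by $S$. Put

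$$\zeta=(N\,\#\Gamma)^{-1/2}\sum_{l=1}^N\ \sum_{\gamma\in\Gamma}\gamma^{2\pi i\tau}e_{\xi_l\gamma},\qquad\Theta=(2\pi)^{-1}\arg\zeta,$$

with $\arg0=0$.

Under $P$ the inner sums are independent and identically distributed. Each has mean $0$ and mean square modulus $\#\Gamma$, and its square has mean $0$. As $N\to\infty$, $\zeta$ therefore tends in law to a standard complex normal variable, and $\Theta$ to a uniform one.

Let $D=\{\langle\Theta\rangle\le1/(2m)\}$. For large $N$, the stated bound on the law of $\Theta$ holds, and

$$1/(2m)\le P(D)\le4/(3m),\qquad P\{|\zeta|\le\delta^{1/4}\}\le2\delta^{1/2}.$$

By orthogonality of the characters,

$$\int|\zeta(t/h)-h^{2\pi i\tau}\zeta(t)|^2\,dP(t)=\#(\Gamma\triangle h^{-1}\Gamma)/\#\Gamma\le\delta,\qquad h\in S.$$

Outside a set of probability at most $2\delta^{1/2}+\delta^{1/3}\#S$, all these differences are at most $\delta^{1/3}$ in modulus, while $|\zeta|>\delta^{1/4}$. If $\delta$ is small, there is thus a set $G_0$ with $P(G_0)\ge1-\eta/2$ on which

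$$\langle\Theta(t/h)-\Theta(t)-\tau\log h\rangle\le1/(4m)\quad\text{for all }h\in S.$$

Let $p_0=I_D/P(D)$. Then $p_0\le2m$, and $p_0(t/h)\ge3m/4$ whenever $t\in G_0$, $h\in S$ and $\langle\Theta(t)+\tau\log h\rangle\le1/(4m)$.

Convolving $p_0$ with a suitable Bochner–Fejér kernel gives a polynomial $p$ of mean one, with $0\le p\le2m$, that is as close to $p_0$ in $L_1(P)$ as we wish. Hence $|p(t/h)-p_0(t/h)|\le m/8$ for all $h\in S$ on a set $G\subset G_0$ with $P(G)\ge1-\eta$. Finally, by (9), a suitable Bochner–Fejér kernel $q$ satisfies $|(p\star_hq)(t)-p(t/h)|\le m/8$ for all $t$ and all $h\in S$. ∎

LEMMA 3. *Let $p_a,q_a\ge0$, $1\le a\le L$, be polynomials of mean one. Let $S\subset(0,\infty)$ be finite, and let $0\le\psi\in C_c^\infty(R^d)$. Let $\sigma_a:Q\to\mathbb B$ be constant on the members of a fixed finite partition of a cube $Q$ into cubes. Choose real $\lambda_1,\ldots,\lambda_L$ linearly independent over the field generated by $S$ and the frequencies of all $p_a,q_a$. Put*

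$$k(u)=\psi(u)\prod_ap_a(\Lambda\lambda_au_1),\qquad\varphi(y)=I_Q(y)\prod_aq_a(\Lambda\lambda_ay_1+\sigma_a(y)),$$

*where $u_1,y_1$ denote first coordinates. As $\Lambda\to\infty$, we have $\int k=\int\psi+O(1/\Lambda)$, $\int\varphi=|Q|+O(1/\Lambda)$, and*

$$k_h*\varphi(x)=\int_Q\psi_h(x-y)\prod_a(p_a\star_hq_a)(\Lambda\lambda_ax_1+\sigma_a(y))\,dy+O(1/\Lambda). \tag{18}$$

*These estimates are uniform in $x\in R^d$, in $h\in S$, and in the values of the $\sigma_a$.*

*Proof.* Expanding the polynomials writes $k_h*\varphi(x)$ as a finite sum of terms

$$\int_Q\psi_h(x-y)\,e^{i\Lambda\beta y_1}\prod_a\hat p_a(\nu_a)\hat q_a(\nu_a')\,e^{i\Lambda\lambda_a\nu_ax_1/h}\,e_{\nu_a'}(\sigma_a(y))\,dy,$$

where $\beta=\sum_a\lambda_a(\nu_a'-\nu_a/h)$. If $\beta\ne0$, integration by parts in $y_1$ on each cube of the partition bounds the term by $O(1/\Lambda)$, with the stated uniformity. By linear independence, $\beta=0$ exactly when $\nu_a'=\nu_a/h$ for all $a$. By (9), those terms add up to the integral in (18). The same expansion gives the values of $\int k$ and $\int\varphi$. ∎

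LEMMA 4. *Let $b_i\ge0$ satisfy $\sup_{s>0}\sum_ib_iI\{s\le h_i\le2s\}<\infty$, and let $k,f\ge0$ be integrable. Then, for almost every $x$,*

$$\sum_ib_i\int_{\|y\|>1}k_{h_i}(y)f(x-y)\,dy<\infty .$$

*Proof.* The integral of $\sum b_ik_{h_i}$ over an annulus $r\le\|y\|\le2r$ equals

$$\int k(u)\sum_ib_iI\{r\le h_i\|u\|\le2r\}\,du\le C .$$

The part of any ball of diameter one that lies in $\|y\|>1$ is contained in such an annulus. By Fubini's theorem, the series has integral at most $C\int f$ over every ball of diameter one. ∎

LEMMA 5. *Let $0\le k\le M$ be integrable, and define $B_N,\tilde B_N$ by (14). For almost every $\alpha\in(0,1/d)$,*

$$\sum_{N=1,2,4,\ldots}\ \int_{\|y\|\le1}|B_N-\tilde B_N|\,dy<\infty .$$

*Proof.* Fix $[\alpha',\alpha'']\subset(0,1/d)$, and put

$$\Delta(z)=N^{-1}\Big(\sum_{N\le n<2N}n^{iz}-\int_N^{2N}t^{iz}\,dt\Big).$$

We first show that

$$\sup_{\omega\in R}\int_{\alpha'}^{\alpha''}|\Delta(\alpha\omega)|^2\,d\alpha\le CN^{-1}\log(2N). \tag{19}$$

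An exponential sum $\sum e^{2\pi i\phi(n)}$ differs by $O(1)$ from the corresponding integral if $\phi'$ is monotone and $|\phi'|\le1/2$ [17, Lemma 4.8]. For $|\omega|\le N$ this gives $\Delta(\alpha\omega)=O(1/N)$.

For $|\omega|>N$, the integral in $\Delta(\alpha\omega)$ has modulus at most $3/\alpha'$. For distinct $n,n'$ in the sum,

$$\Big|\int_{\alpha'}^{\alpha''}(n/n')^{i\alpha\omega}\,d\alpha\Big|\le\frac2{|\omega\log(n/n')|}\le\frac4{|n-n'|}.$$

Expanding the squared modulus of the sum now gives (19).

Let $\kappa(s,\theta)=e^{ds}k(e^s\theta)\,I\{s\le\alpha''\log(2N)\}$. Then $\iint\kappa^2\,ds\,d\theta\le CN^{\alpha''d}$. For $y=e^s\theta$ with $s\le0$, and $\alpha\in[\alpha',\alpha'']$, the quantity $\|y\|^d(B_N-\tilde B_N)(y)$ equals

$$F_\alpha(s,\theta)=N^{-1}\Big(\sum_{N\le n<2N}\kappa(s+\alpha\log n,\theta)-\int_N^{2N}\kappa(s+\alpha\log t,\theta)\,dt\Big).$$

The Fourier transform of $F_\alpha$ in $s\in R$ is $\hat\kappa(\omega,\theta)\Delta(\alpha\omega)$. By Plancherel's theorem and (19),

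$$\int_{\alpha'}^{\alpha''}\iint F_\alpha^2\,ds\,d\theta\,d\alpha\le CN^{\alpha''d-1}\log(2N).$$

Since $dy=\|y\|^d\,ds\,d\theta$, we may apply the Cauchy–Schwarz inequality on $-\log N\le s\le0$. On the remaining ball $\|y\|<1/N$, both $B_N$ and $\tilde B_N$ are at most $M(2N)^{\alpha''d}$. Altogether,

$$\int_{\alpha'}^{\alpha''}\int_{\|y\|\le1}|B_N-\tilde B_N|\,dy\,d\alpha\le CN^{(\alpha''d-1)/2}\log(2N).$$

This is summable over the powers of two, because $\alpha''d<1$. Countably many intervals $[\alpha',\alpha'']$ exhaust $(0,1/d)$. ∎
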